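# HÖLDER CONTINUITY OF APPROXIMATE SOLUTION MAPPINGS TO EQUILIBRIUM PROBLEMS AT ALMOST EVERY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar and weak vector equilibrium problems on a polytope in $\mathbb R^n$. The data are of class $C^k$, $1\le k\le n^2$, and Lipschitz in a parameter, but neither concavity nor monotonicity is assumed. We prove that at almost every tolerance the approximate solution mapping satisfies a pointwise Hölder estimate in the Hausdorff metric, with every exponent below $1/(n+3-\lfloor k/n\rfloor)$. For vector problems this is asymptotically optimal: the reciprocal of the best exponent is $n-k/n+o(n)$, uniformly in $k$. For scalar problems the reciprocal is at least $n-4k/n-o(n)$. Applications to vector optimization problems and variational inequalities are given.

*Key words and phrases:* Parametric equilibrium problems, Approximate solution mapping, Hausdorff metric, Hölder exponent, Morse–Sard theorem.

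## 1. Introduction

Equilibrium problems [4] include optimization problems and variational inequalities, with one criterion or several. A basic question about them is how far the solutions move when the data are perturbed. Hölder estimates for exact solutions usually rest on strong monotonicity, which forces the solution to be unique; see, for example, [3].

Approximate solutions behave better. Li, Li and Chen [9] proved that the $\epsilon$-solution set of a scalar problem is Lipschitz in the tolerance $\epsilon>0$ and in the parameter when the bifunction is concave in its first argument. Related estimates under convexity assumptions appear in [1, 7]. Example 2.2 of [9] shows that even lower semicontinuity can fail without concavity. However, that example is tuned to the given tolerance. It leaves open how much stability remains at a typical tolerance.

For very regular data, an answer comes from Sard-type theorems, since Lipschitz stability holds at noncritical levels of the gap function. Semi-algebraic constraints are treated in this way in [5]. The theorems of Rifford [11] and of Barbet, Dambrine, Daniilidis and Rifford [2] cover maxima of smooth families. They require about $n^2$ derivatives when both variables have dimension $n$. With fewer derivatives the critical levels may have positive measure, and these results give no estimate.

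Motivated by [9], we study the whole range $1\le k\le n^2$. Let $\alpha(n,k)$ be the best pointwise Hölder exponent that holds at almost every tolerance for all $C^k$ weak vector equilibrium problems on polytopes in $\mathbb R^n$. Our main result is
$$\frac1{\alpha(n,k)}=n-\frac kn+o(n)\qquad(n\to\infty),$$
uniformly in $k$. To first order, every $n$ derivatives remove one dimension from the exponent. In particular, the exponent is still of order $1/n$ when $k=0.99\,n^2$. The extremal examples are affine in the first argument, so the concavity assumption of [9] does not change this asymptotic for vector problems. For scalar problems we obtain the order $1/n$ when $k\le\rho n^2$ with $\rho<1/4$, and the exact asymptotic when $k=o(n^2)$.

The positive result combines a lifting to multipliers, as in [2, 11], with Yomdin's entropy theorem [14]. The examples use Cantor sets in the manner of Whitney [13] and Kaufman's projection argument [8]. Their main new ingredient is an arrangement of digits (Lemmas 2.5 and 2.6) that produces very many well separated local minima of the gap function.

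Section 2 contains the Hölder estimate and the examples showing its optimality. Section 3 treats optimization problems and variational inequalities.

## 2. Hölder Continuity of an Approximate Solution Mapping to (PVEP)

Let $E\subset\mathbb R^n$ be a compact convex polytope, $M$ a subset of a normed space, and $f:E\times E\times M\to\mathbb R^p$. The parametric weak vector equilibrium problem is to find $\bar x\in E$ such that
$$\text{(PVEP)}\qquad \max_{1\le l\le p}f_l(\bar x,y,\mu)+\epsilon\ge0,\qquad\forall y\in E.$$
Its solution set is denoted by $S_\epsilon(\mu)$. For $p=1$ this is the problem of [9].

Fix $\mu_0\in M$. We assume throughout that $S_0(\mu_0)\ne\emptyset$ and that each $f_l(x,y,\cdot)$ is $\ell$-Lipschitz. The problem is *of class $C^k$* if $h:=-f(\cdot,\cdot,\mu_0)$ extends to a $C^k$ map on $\mathbb R^{2n}$. Its gap function is
$$G(x)=\max_{y\in E}\min_l h_l(x,y),$$
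so that $S_\epsilon:=S_\epsilon(\mu_0)=\{x\in E:G(x)\le\epsilon\}$.

Let $H$ be the Hausdorff distance. We say that $S$ is *$\alpha$-Hölder at the tolerance* $\epsilon_0>0$ if there is $C$ such that, for all $(\epsilon,\mu)$ near $(\epsilon_0,\mu_0)$,
$$H(S_\epsilon(\mu),S_{\epsilon_0}(\mu_0))\le C\big(|\epsilon-\epsilon_0|+\|\mu-\mu_0\|\big)^\alpha.\tag{1}$$

We write $N(A,\delta)$ for the least number of $\delta$-balls covering a bounded set $A$, and $\overline{\dim}A$ for its upper box dimension. Two classical theorems will be used.

**(S)** [10] The critical values of a real $C^k$ function on a $C^k$ manifold of dimension at most $k$ form a null set.

**(Y)** [14] If $\Psi$ is a $C^k$ map from a closed ball in $\mathbb R^N$ to a Euclidean space, then $\overline{\dim}\,\Psi(\{\operatorname{rank}d\Psi\le\nu\})\le\nu+(N-\nu)/k$.

Consider a problem of class $C^k$. For a face $F$ of $E$, possibly $E$ itself, let $T_F$ be the span of $F-F$. For $J\subset\{1,\dots,p\}$, let $\Delta_J$ be the set of probability vectors supported in $J$. If $|J|\le n+1$, we call $(x,c,y,\lambda)$ *stationary of type* $(F',J)$ when
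$$y\in F',\qquad\lambda\in\Delta_J,\qquad h_l(x,y)=c\ \ (l\in J),\qquad\sum_l\lambda_l\nabla_yh_l(x,y)\perp T_{F'}.$$
To it we attach the covector $\sum_l\lambda_l\,d_xh_l(x,y)-dc$ on $\mathbb R^n\times\mathbb R$. Let $\Omega(x,c)$ be the set of all such covectors, and let $\Omega_F(x,c)$ be the set of their restrictions to $T_F\times\mathbb R$. These mappings are locally bounded and have closed graphs.

**Lemma 2.1.** *Let $x$ lie in the relative interior of a face $F$ and be a local minimizer of $G+\gamma\|\cdot-x_0\|$ on $E$. Then $-dc$ lies within distance $\gamma$ of $\operatorname{conv}\Omega_F(x,G(x))$.*

*Proof.* The function $G$ is locally Lipschitz on $\mathbb R^n$. Suppose that it is differentiable at $x'$. Let $y$ attain the maximum defining $G(x')$, and let $F'$ be the face containing $y$ in its relative interior. Put $J_0=\{l:h_l(x',y)=G(x')\}$.

Near $(x',y)$ in $\mathbb R^n\times\operatorname{aff}F'$, the functions $h_l-G$, $l\in J_0$, are never all positive. By Gordan's alternative there is $\lambda\in\Delta_{J_0}$ with
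$$\sum_l\lambda_l\,d_xh_l(x',y)=dG(x'),\qquad\sum_l\lambda_l\nabla_yh_l(x',y)\perp T_{F'}.$$
The second condition defines a polytope in $\Delta_{J_0}$ whose vertices have at most $n+1$ nonzero entries. Hence $dG(x')-dc\in\operatorname{conv}\Omega(x',G(x'))$.

Taking limits and convex combinations gives $\partial G(x)-dc\subset\operatorname{conv}\Omega(x,G(x))$, where $\partial G$ is Clarke's subdifferential. By Fermat's rule [6], some element of $\partial G(x)$ plus a normal to $E$ at $x$ has norm at most $\gamma$. Normals vanish on $T_F$, and the assertion follows. ■

**Lemma 2.2.** *Let $s\ge2$ be an integer with $sn\le k$. Let $Z$ be the set of numbers $c$ such that, for some face $F$ and some $x\in F$, the covector $dc$ is a linear combination of fewer than $s$ elements of $\Omega_F(x,c)$. Then $Z$ is null.*

*Proof.* Let $dc$ lie in the span of independent $\omega_1,\dots,\omega_r\in\Omega_F(x,c)$, with $r<s$. Let $\omega_i$ come from $(x,c,y_i,\lambda_i)$ of type $(F_i,J_i)$. On $\operatorname{aff}F\times\mathbb R\times\prod_i\operatorname{aff}F_i$ consider the functions
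$$\varphi_{il}=h_l(x,y_i)-c,\qquad l\in J_i.$$
At our point they vanish, and $\sum_l\lambda_{il}\,d\varphi_{il}=\omega_i$. So their differentials span a space that contains $dc$ and has dimension at least $r$.

Choose a subfamily whose differentials form a basis of this space. The set where this subfamily vanishes and has independent differentials is a $C^k$ manifold of dimension at most
$$n+1+r(n-1)\le sn-s+2\le k.$$
Our point is critical for the coordinate $c$ on this manifold. Only finitely many manifolds arise, so (S) applies. ■

**Lemma 2.3.** *Let $sn\le k$ and $\delta>0$. Let $X_\delta$ be the set of $x\in E$ such that, for some face $F\ni x$ and some $c$, there are $s$ elements of $\Omega_F(x,c)$ with Gram determinant at least $\delta$. Then $\overline{\dim}X_\delta\le n+3-s$.*

*Proof.* We may fix $F$ and the types $(F_i,J_i)$. The corresponding tuples $(x,c,(y_i,\lambda_i)_{i\le s})$ form a compact set $K$. On $\operatorname{aff}F\times\mathbb R\times\prod_i(\operatorname{aff}F_i\times\operatorname{aff}\Delta_{J_i})$ consider the equations
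$$\sum_l\lambda_{il}h_l(x,y_i)-c=0,\qquad i=1,\dots,s.$$
At points of $K$, their differentials in $(x,c)$ are independent, and their differentials in the $y_i$ and $\lambda_i$ vanish.

Put $\nu=\dim F+1-s$. Near each point of $K$, the implicit function theorem describes the solutions as $(x,c)=\Psi(u,(y_i,\lambda_i)_i)$. Here $\Psi$ is $C^k$, and $u$ consists of $\nu$ affine coordinates of $(x,c)$. At points coming from $K$, the derivatives of $\Psi$ in $y_i$ and $\lambda_i$ vanish, so $\operatorname{rank}d\Psi\le\nu$.

By (Y) and compactness, the projection of $K$ to the variables $(x,c)$ has upper box dimension at most $\nu+2ns/k\le n+3-s$. ■

**Theorem 2.1.** *Suppose that (PVEP) is of class $C^k$, where $1\le k\le n^2$. Put*
$$d=\min\{n,\ n+3-\lfloor k/n\rfloor\}.$$
*Then, at almost every tolerance $\epsilon_0>0$, the mapping $S$ is $\alpha$-Hölder for all $0<\alpha<1/d$.*

*Proof.* It suffices to treat one such $\alpha$. Put $t_j=2^{-j}$ and $\sigma_j=t_j^\alpha$. Let $T_j$ be the set of $x\in E$ such that $G\ge G(x)-2t_j$ on $E\cap B(x,\sigma_j/2)$.

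(a) Let $X\subset E$ satisfy $\overline{\dim}X\le d$. At two points of $T_j$ within distance $\sigma_j/2$, the values of $G$ differ by at most $2t_j$. Hence the closed $t_j$-neighborhood of $G(T_j\cap X)$ has measure at most $4t_jN(X,\sigma_j/4)$. These bounds are summable because $\alpha d<1$. By the Borel–Cantelli lemma, almost every $\epsilon_0$ lies in only finitely many of these neighborhoods.

(b) Suppose that $H(S_{\epsilon_0-t_j},S_{\epsilon_0+t_j})>\sigma_j$ for infinitely many $j$. For each such $j$, there is $x_j'\in S_{\epsilon_0+t_j}$ with $G>\epsilon_0-t_j$ on the compact set $E\cap B(x_j',\sigma_j)$. Let $x_j$ minimize $G+(4t_j/\sigma_j)\|\cdot-x_j'\|$ on this set. Comparison with $x_j'$ gives
$$\|x_j-x_j'\|<\sigma_j/2,\qquad|G(x_j)-\epsilon_0|\le t_j,\qquad x_j\in T_j.$$
If $d=n$, part (a) with $X=E$ shows that such $\epsilon_0$ form a null set.

Otherwise, put $s=\lfloor k/n\rfloor$ and assume that $\epsilon_0\notin Z$. Along a subsequence, the $x_j$ lie in the relative interior of one face $F$ and converge to some $x$. By Lemma 2.1, $-dc$ is within $4t_j/\sigma_j\to0$ of the convex hull of $n+2$ elements of $\Omega_F(x_j,G(x_j))$. We may assume that these elements converge.

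Their limits belong to $\Omega_F(x,\epsilon_0)$, and their span contains $dc$. As $\epsilon_0\notin Z$, some $s$ of the limits are independent. Thus infinitely many $x_j$ belong to $X_{1/i}$ for some integer $i$. By Lemmas 2.2 and 2.3 and part (a), $\epsilon_0$ again lies in a fixed null set.

(c) We have shown that, for almost every $\epsilon_0>0$, $H(S_{\epsilon_0-t},S_{\epsilon_0+t})\le(2t)^\alpha$ for all small $t$. With $t=|\epsilon-\epsilon_0|+\ell\|\mu-\mu_0\|$, both $S_\epsilon(\mu)$ and $S_{\epsilon_0}$ lie between $S_{\epsilon_0-t}$ and $S_{\epsilon_0+t}$. This gives (1). ■

We turn to optimality. The examples do not depend on $\mu$, and their feasible set is $E=[-1,2]^n$. The next lemma supplies smooth problems with a prescribed gap function.

**Lemma 2.4.** *Let $\mathcal P$ be a finite-dimensional space of polynomial maps $\mathbb R^n\to\mathbb R^p$ containing the constants, with the supremum norm on $E$. Let $\mathcal A\subset\mathcal P$ be nonempty and compact, with $\overline{\dim}\mathcal A<n/k$. Then there is a $C^k$ map $w:\mathbb R^n\to\mathcal P$ such that:*

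(i) *$\mathcal A\subset w([0,1]^n)$;*

(ii) *for every $y$, some $a\in\mathcal A$ satisfies $w(y)\le a$ componentwise on $E$.*

*Consequently $f(x,y)=-w(y)(x)$ has the gap function $\max_{a\in\mathcal A}\min_la_l(x)$ on $E$.*

*Proof.* Choose $d_0$ with $\overline{\dim}\mathcal A<d_0<n/k$. Enclose $\mathcal A$ in a half-open cube, and consider the dyadic subcubes $Q$ that meet $\mathcal A$. Let $j(Q)$ be the generation of $Q$. The numbers
$$m_Q=2\sum_{Q'\subseteq Q}2^{-d_0j(Q')}$$
are finite. Assign to each $Q$ a closed interval $I_Q$ of length $m_Q$, so that the intervals of its children do not overlap and leave a margin $2^{-d_0j(Q)}$ at both ends of $I_Q$. Send $a\in\mathcal A$ to a point of $\bigcap_{Q\ni a}I_Q$. After rescaling, we obtain $\iota:\mathcal A\to[0,1)$ with
$$|\iota(a)-\iota(a')|\ge c\|a-a'\|^{d_0}.$$

Expand $t\in[0,1)$ in base $b^n$, identify its digits with vectors $t_j\in\{0,\dots,b-1\}^n$, and put $\jmath(t)=\sum_jt_j(2b)^{-j}$. Comparison of the first differing digits gives
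$$|t-t'|\le C\|\jmath(t)-\jmath(t')\|^{n\log b/\log(2b)}.$$
For large $b$, the inverse $w_0$ of $\jmath\circ\iota$ therefore satisfies $\|w_0(y)-w_0(y')\|\le C\|y-y'\|^{k'}$ for some $k'\in(k,k+1)$. Extend $w_0$ by continuity to the closure $Y$ of its domain.

Apply Whitney's extension theorem [12, Chapter VI], prescribing all derivatives of orders $1,\dots,k$ to be zero on $Y$. We get a $C^k$ extension $w_1$ with $\|w_1(y)-w_0(y')\|\le C\|y-y'\|^{k'}$ for $y'\in Y$.

Let $\varrho$ be the regularized distance to $Y$ [12, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,Y)$, and its derivatives of order $j$ off $Y$ are $O(\varrho^{1-j})$. Hence $\varrho^{k'}$ is $C^k$. For large $C'$, the map $w=w_1-C'\varrho^{k'}(1,\dots,1)$ satisfies (i) and (ii). ■

The idea of the construction is as follows. The value of $G$ at a local minimum will be determined by the digits of $s$ numbers, each confined to a thin Cantor set. To separate the minima, we copy magnified digits into further coordinates. One coordinate must read many numbers at once, through their sum. Their current digits must therefore occupy different places. Their earlier digits must mostly occupy the same places, since otherwise the dimension condition of Lemma 2.4 would fail.

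Call a set $\Pi$ of positive integers *$m$-sparse* if $|\Pi\cap[1,j]|\le j/m$ for all $j$.

**Lemma 2.5.** *Fix $\kappa\in\{1,2\}$ and $\Lambda,\eta>0$. Let $m$ be a sufficiently large integer, and put $D=\Lambda m$. There are $\gamma>1$, a set $I$ of size $s$, partitions $\mathcal B_1,\dots,\mathcal B_T$ of $I$, and integers $1\le q_r\le s$ such that*
$$s\le(1+\eta)\kappa m,\qquad\sum_rq_r|\mathcal B_r|\le(1+\eta)\kappa D.\tag{2}$$
*They can be chosen so that, for infinitely many integers $u$, there are integers $j_r\ge u$ and finite $m$-sparse sets $\Pi_i$, $i\in I$, with the following properties:*

(i) *$\sum_i|\Pi_i\cap[1,j]|\ge\kappa\gamma j-s$ for $j\le Du$;*

(ii) *if $j\in\Pi_i$ and $j>u$, then for some $r$ we have $j_r<j\le j_r+u$, and $j\notin\Pi_{i'}$ for all other $i'$ in the block of $\mathcal B_r$ containing $i$;*

(iii) *for $B\in\mathcal B_r$, the set $[1,j_r]\cap\bigcup_{i\in B}\Pi_i$ is a disjoint union of $m$-sparse sets $\Pi_{B,1},\dots,\Pi_{B,q_r}$.*

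*Proof.* Fix a small rational $\delta>0$, depending only on $\Lambda$ and $\eta$, with $\delta\Lambda<1/2$. Put $\gamma=1+\delta$, and let $T$ be least with $\gamma^T\ge D$. For each *stage* $r=1,\dots,T$, set
$$e_r=(\gamma^r-\gamma^{r-1})/m\le\delta\Lambda.$$
Put $b=T^2$, $J=\lceil\log_2T\rceil$ and $P=b^J$. Choose distinct $J$-element subsets $A_1,\dots,A_T$ of $\{1,\dots,2J\}$.

Call $r$ *early* if $Pe_r\le1$, and *late* otherwise. The early stages precede the late ones. Put $p_r=P$ at early stages and $p_r=\lfloor1/e_r\rfloor$ at late stages. There are $O(\log P)$ late stages, and $T\asymp\log m$. Hence
$$b^{2J}\prod_{r\text{ late}}p_r=\exp\big(O((\log\log m)^4)\big)=o(m).\tag{3}$$
Writing $[b]=\{1,\dots,b\}$, let
$$I=[b]^{2J}\times\prod_{r\text{ late}}[p_r]\times[g],$$
where $g$ is least with $s=|I|\ge\kappa\gamma^3m$. By (3), $s=\kappa\gamma^3m+o(m)$.

The coordinates *used* at an early stage $r$ are those in $A_r$. At a late stage, only the factor $[p_r]$ is used. The *color* of $i\in I$ at stage $r$ is its restriction to the used coordinates. The blocks of $\mathcal B_r$ are obtained by fixing all unused coordinates. Each block thus contains exactly one index of each of the $p_r$ colors.

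Take $u$ such that all the numbers $\gamma^ru/m$, $0\le r\le T+1$, are integers, and put $j_r=\gamma^ru$. For $1\le r\le T$, split the integers in
$$W_r=(j_r,\ j_r+p_re_ru]$$
into $p_r$ sets of size $e_ru$, one for each color. Since $p_re_r\le1$ and $p_r\le P\le m$, we have $W_r\subset(j_r,\min\{j_r+u,j_{r+1}\}]$. Let $\Pi_i$ consist of the multiples of $m$ in $[1,u]$ together with, for each $r$, the part of $W_r$ having the color of $i$. Then (ii) holds.

For $0\le r\le T$ we have $|\Pi_i\cap[1,j_{r+1}]|=j_r/m$. Thus $\Pi_i$ is $m$-sparse, and $|\Pi_i\cap[1,j]|\ge j/(\gamma^2m)-1$ for $j\le j_{T+1}$. This gives (i).

Let $r'<r$. If $r$ is early, the indices in a block of $\mathcal B_r$ have $b^{|A_r\cap A_{r'}|}\le P/b$ colors at stage $r'$, and we put $q_r=P/b$. If $r$ is late, they have one color at stage $r'$, and we put $q_r=1$. In either case the set in (iii) is covered by $q_r$ sets, each consisting of the multiples of $m$ in $[1,u]$ and one color class from each earlier stage. Such sets are $m$-sparse by the count above, and they remain so when made disjoint. This proves (iii).

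Finally, $|\mathcal B_r|=s/p_r$, so
$$\sum_rq_r|\mathcal B_r|\le\frac{Ts}{b}+\frac{s}{1-\delta\Lambda}\sum_re_r\le\frac sT+\frac{s\gamma D}{(1-\delta\Lambda)m}.$$
For small $\delta$ and large $m$, (2) follows. ■

Fix these data. Choose a multiple $R$ of $4s$, independent of $u$, such that $R'=R/(4s)$ satisfies $(R')^\gamma>R$. Let $A(\Pi)$ be the set of sums $\sum_{j\in\Pi}a_jR^{-j}$ with integer digits $0\le a_j<R$. Define $A'(\Pi)$ in the same way with $0\le a_j<R'$. Put $\Xi_u=\prod_iA'(\Pi_i)$.

We use a variable $\xi_i$ for each $i\in I$. For each $r$ and each $B\in\mathcal B_r$, we use $q_r$ further variables $\zeta_{B,1},\dots,\zeta_{B,q_r-1},v_B$. Write $x=(\xi,\zeta,v)$ and
$$L_B(x)=\sum_{i\in B}\xi_i-\sum_{e<q_r}\zeta_{B,e}-R^{-j_r}v_B.$$
A *test* is one of the following pairs of a linear form and a finite set:
$$(\xi_i,A'(\Pi_i)),\qquad(\zeta_{B,e},A(\Pi_{B,e})),\qquad(L_B,A(\Pi_{B,q_r})).$$
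Let $\pi_u(x)$ be the maximum of $\operatorname{dist}(L(x),A)$ over all tests $(L,A)$. Put $\sigma_u=R^{-u}/4$.

**Lemma 2.6.** *Every $\xi^*\in\Xi_u$ extends to a point $x^*=(\xi^*,\zeta^*,v^*)$ with coordinates in $[0,1]$ such that $\pi_u(x^*)=0$ and*
$$\|\xi-\xi^*\|_\infty\le2R\,\pi_u(x)\qquad\text{whenever }\|x-x^*\|_\infty\le\sigma_u.$$

*Proof.* For $B\in\mathcal B_r$, the sum $\sum_{i\in B}\xi_i^*$ is formed without carries. Let $\zeta^*_{B,e}$ be its part supported on the places $\Pi_{B,e}$, and let $R^{-j_r}v_B^*$ be its part on the places after $j_r$. Lemma 2.5(iii) gives $\pi_u(x^*)=0$.

Let $\|x-x^*\|_\infty\le\sigma_u$, and write $\pi=\pi_u(x)$. Let $\xi_i'$ be a nearest point of $A'(\Pi_i)$ to $\xi_i$. Then $|\xi_i'-\xi_i|\le\min\{\pi,\sigma_u\}$. If $\xi'=\xi^*$, we are done.

Otherwise, let $j$ be the first place where some $\xi_i'$ and $\xi_i^*$ have different digits, and fix such an $i$. In any sum of at most $s$ of the differences, the places after a given place $j'$ contribute at most $R^{-j'}/4$. Hence
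$$\tfrac34R^{-j}\le|\xi_i'-\xi_i^*|\le2\sigma_u,$$
and so $j>u$.

Take $r$ and the block $B\ni i$ from Lemma 2.5(ii), and put $\Delta=\sum_{i'\in B}(\xi'_{i'}-\xi^*_{i'})$. Only $i$ contributes at place $j$. Therefore
$$\tfrac34R^{-j}\le|\Delta|\le\tfrac14R^{-j_r}.$$
All the sets $A(\Pi_{B,e})$ lie in the lattice $R^{-j_r}\mathbb Z$. Expanding $L_B(x)-L_B(x^*)$, we obtain
$$|\Delta|=\operatorname{dist}(\Delta,R^{-j_r}\mathbb Z)\le(|B|+q_r)\pi+R^{-j_r}\sigma_u\le2s\pi+\tfrac14R^{-j}.$$
Thus $R^{-j}\le4s\pi$. It follows that $\|\xi'-\xi^*\|_\infty\le R'R^{-j}\le R\pi$, which proves the estimate. ■

**Theorem 2.2.** *Let $\kappa\in\{1,2\}$ and $\rho,\beta>0$ satisfy $\kappa^2\rho+\beta<1$. For all sufficiently large $n$, there is a problem on $[-1,2]^n$ of class $C^{\lfloor\rho n^2\rfloor}$, with $S_0\ne\emptyset$, such that*
$$\limsup_{t\downarrow0}\ t^{-1/(\beta n)}H(S_{\epsilon+t},S_\epsilon)>0\tag{4}$$
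*for a set of $\epsilon>0$ of positive measure. If $\kappa=1$, the problem has four criteria and $f(\cdot,y)$ is affine. If $\kappa=2$, the problem is scalar and $f(\cdot,y)$ is a polynomial of degree at most two.*

*Proof.* Apply Lemma 2.5 with $m=\lfloor\rho n\rfloor+1$ and $\Lambda=\beta/(\kappa\rho)$. Then $\kappa D\ge\beta n$.

For $\kappa=1$, write $\theta=\xi$. For $\kappa=2$, append $s$ new variables $\theta_i$ to $x$. One more variable $z$ is added below. By (2), the total number of variables is at most $(1+\eta)(\kappa^2+\beta/\rho)m+1$. This is at most $n$ for small $\eta$ and large $n$. Any remaining coordinates play no role. All constants below are independent of $u$.

For $a=\sum_ja_jR^{-j}\in A'(\Pi_i)$, put $\hat a=\sum_ja_jR^{-\kappa j}$. A *marked point* is a point $x^*$ from Lemma 2.6, with $\theta_i^*=\hat\xi_i^*$.

(a) *Spreading the values.* Put $t_u=R^{-\kappa\lfloor Du\rfloor}$. Choose $\xi,\xi'\in\Xi_u$ and $\lambda\in[0,1/(15sR^3)]^s$ uniformly and independently.

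By Lemma 2.5(i), for $j\le Du$ the vectors $\xi$ and $\xi'$ agree through place $j$ with probability at most $C(R')^{-\kappa\gamma j}$. If they first differ at place $j$, then $\|\hat\xi-\hat\xi'\|_\infty\ge R^{-\kappa j}/2$. Since $(R')^\gamma>R$,
$$\mathbb P\big(|\lambda\cdot(\hat\xi-\hat\xi')|\le t_u\big)\le C\sum_{j\le Du}(R')^{-\kappa\gamma j}R^{\kappa j}t_u+C(R')^{-\kappa\gamma\lfloor Du\rfloor}\le C't_u.$$
By Fatou's lemma, we can fix $\lambda$ and $C''$ so that the probability with respect to $\xi,\xi'$ is at most $C''t_u$ for infinitely many $u$. We keep only these $u$.

By the Cauchy–Schwarz inequality, the numbers $\lambda\cdot\hat\xi$ meet at least $1/(C''t_u)$ intervals of the grid of mesh $t_u$. Hence the uniformly bounded sets
$$U_u=\bigcup_{\xi\in\Xi_u}[\lambda\cdot\hat\xi-t_u,\ \lambda\cdot\hat\xi)$$
have measure at least $1/(2C'')$.

(b) *A penalty for each $u$.* For a nonempty compact $A\subset[0,1]$, let $(a,a')$ range over the bounded components of the complement of $A\cup\{\pm10s\}$. Define
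$$\psi_1(t,A)=\sup_{(a,a')}\min\{t-a,a'-t\},\qquad\psi_2(t,A)=\sup_{(a,a')}(t-a)(a'-t).$$
The function $\psi_\kappa(\cdot,A)$ vanishes on $A$ and is at least $\operatorname{dist}(\cdot,A)^\kappa$ on $[-4s,4s]$. This interval contains the values of all test forms on $E$.

Let $\phi_u(x)$ be the maximum of $\psi_\kappa(L(x),A)$ over all tests. If $\kappa=2$, include in this maximum also the functions
$$\hat a-R(\xi_i-a)^2-\theta_i,\qquad i\in I,\quad a\in A'(\Pi_i).\tag{5}$$
For $\kappa=2$, comparison of digits gives $|\hat a-\hat a'|\le R(a-a')^2$. So in both cases $\phi_u\ge0$, and $\phi_u$ vanishes at the marked points. Within distance $\sigma_u$ of a marked point $x^*$ we have
$$\theta_i^*-\theta_i\le5R^3\phi_u(x).\tag{6}$$
For $\kappa=1$ this follows from Lemma 2.6. For $\kappa=2$, take $a=\xi_i^*$ in (5) and use $(\xi_i-\xi_i^*)^2\le4R^2\pi_u(x)^2\le4R^2\phi_u(x)$.

By construction, $\phi_u=\max_{a\in\mathcal A_u}\min_la_l$. Here $\mathcal A_u$ is a finite set of pairs of affine functions if $\kappa=1$, and of quadratic polynomials if $\kappa=2$. These sets are uniformly bounded, and
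$$N(\mathcal A_u,\delta)\le C\delta^{-1/m},\qquad0<\delta<1.\tag{7}$$
To see this, note that for $m$-sparse $\Pi$ the set $A(\Pi)$ is covered by at most $R^{j/m}$ intervals of length $R^{-j}$. If a finite set meets $N$ intervals of a grid, then its pairs of consecutive points meet at most $2N$ squares of the product grid. Also, $a\mapsto\hat a$ is Lipschitz, and the number of tests does not depend on $u$.

(c) *Joining the scales.* Closed subsets of a compact set form a compact space under $H$. We can therefore choose $u_1<u_2<\cdots$ such that
$$H(\mathcal A_{u_\nu},\mathcal A_{u_{\nu'}})\le4^{-\nu-2}\quad(\nu'>\nu),\qquad\sigma_{u_\nu}\le2^{-\nu-2}.$$
Put $z_\nu=2^{-\nu}$ and $Z_0=\{0,z_1,z_2,\dots\}$. Then
$$|\phi_{u_\nu}-\phi_{u_{\nu'}}|\le\tfrac14|z_\nu-z_{\nu'}|^\kappa.\tag{8}$$
Define
$$\Phi(x,z)=\max\Big\{\psi_\kappa(z,Z_0),\ \sup_\nu\big(\phi_{u_\nu}(x)-|z-z_\nu|^\kappa\big)\Big\},\qquad G=\lambda\cdot\theta+\Phi.$$

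Let $x^*$ be a marked point for $u_\nu$. By (8), $\Phi(x^*,z_\nu)=0$. Within distance $\sigma_{u_\nu}$ of $(x^*,z_\nu)$, we have $\Phi\ge|z-z_\nu|^\kappa$, and hence $\Phi\ge\phi_{u_\nu}/2$. On the same ball, (6) gives $\lambda\cdot(\theta^*-\theta)\le\phi_{u_\nu}/3$. Therefore
$$G\ge G(x^*,z_\nu)=\lambda\cdot\hat\xi^*\qquad\text{on }B((x^*,z_\nu),\sigma_{u_\nu}).\tag{9}$$

We can write $G=\max_{a\in\mathcal A}\min_la_l$, where $\mathcal A$ is the closure of the family occurring in its definition. It consists of quadruples of affine functions if $\kappa=1$, with repetitions allowed, and of quadratic polynomials if $\kappa=2$.

To cover $\mathcal A$ at scale $\delta=2^{-\nu_0}$, apply (7) to each $\nu\le\nu_0$. Members with $\nu>\nu_0$ are within $C\delta$ of members with index $\nu_0$. The members coming from $Z_0$ need $O(\nu_0)$ balls. Thus
$$\overline{\dim}\mathcal A\le1/m<n/\lfloor\rho n^2\rfloor.$$
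By Lemma 2.4, $G$ is the gap function of a problem of the stated form. Taking $\xi^*=0$ in (9) shows that $S_0\ne\emptyset$.

(d) By (a), the set of $\epsilon>0$ lying in infinitely many $U_{u_\nu}$ has positive measure. If $\epsilon\in U_{u_\nu}$, then some marked point satisfies $\epsilon<G(x^*,z_\nu)\le\epsilon+t_{u_\nu}$. By (9),
$$H(S_{\epsilon+t_{u_\nu}},S_\epsilon)\ge\sigma_{u_\nu}\ge c\,t_{u_\nu}^{1/(\kappa D)}.$$
Since $\kappa D\ge\beta n$, this proves (4). ■

Let $\alpha(n,k)$ be the supremum of all $\alpha$ such that, for every problem of class $C^k$ on a polytope in $\mathbb R^n$, the mapping $S$ is $\alpha$-Hölder at almost every tolerance. Let $\alpha_1(n,k)$ be the same quantity for scalar problems.

**Theorem 2.3.** *As $n\to\infty$, uniformly for $1\le k\le n^2$,*
$$n-\frac kn-o(n)\ \le\ \frac1{\alpha(n,k)}\ \le\ n-\frac kn+4$$
*and*
$$n-\frac{4k}n-o(n)\ \le\ \frac1{\alpha_1(n,k)}\ \le\ n-\frac kn+4.$$

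*Proof.* The upper bounds follow from Theorem 2.1. Fix $\eta>0$, and let $\rho$ be the least positive multiple of $\eta$ with $k\le\rho n^2$. Put $\beta=1-\kappa^2\rho-\eta$. Only finitely many pairs $(\rho,\beta)$ occur.

If $\beta>0$ and $n\ge n_0(\eta)$, Theorem 2.2 bounds the reciprocal of the exponent below by
$$\beta n\ge n-\kappa^2k/n-5\eta n.$$
If $\beta\le0$, this bound is trivial. Take $\kappa=1$ for $\alpha$ and $\kappa=2$ for $\alpha_1$. ■

**Remark 2.1.** In (1) one of the two points is fixed, and this cannot be avoided. By (9), each tolerance found in part (d) is a limit of tolerances at which $\epsilon\mapsto S_\epsilon$ jumps. So the mapping is not continuous on any neighborhood of it.

**Remark 2.2.** For scalar problems, Theorem 2.3 gives $\alpha_1(n,k)\sim1/n$ when $k=o(n^2)$. When $k$ is comparable to $n^2$, we have not determined the coefficient of $k/n$. Our bounds place it between $1$ and $4$.

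## 3. Applications

We specialize the results to vector versions of the two problems considered in [9]. As before, $E\subset\mathbb R^n$ is a polytope, $1\le k\le n^2$, and $d$ is as in Theorem 2.1.

### 3.1. Optimization Problems

Let $\phi:E\times M\to\mathbb R^p$ and $f(x,y,\mu)=\phi(y,\mu)-\phi(x,\mu)$. Then $S_\epsilon(\mu)$ is the set of $\epsilon$-weakly efficient points of $\phi(\cdot,\mu)$. A minimizer of $\phi_1(\cdot,\mu_0)$ belongs to $S_0(\mu_0)$.

**Corollary 3.1.** *Consider the problems for which $\phi(\cdot,\mu_0)$ extends to a $C^k$ map and $\phi(x,\cdot)$ is Lipschitz uniformly in $x$. Then:*

(a) *at almost every tolerance, $S$ is $\alpha$-Hölder for all $0<\alpha<1/d$;*

(b) *if any finite number of objectives is allowed, the reciprocal of the best exponent for this class is $n-k/n+o(n)$, uniformly in $k$.*

*Proof.* Part (a) is a case of Theorem 2.1. For (b), we modify the example with $\kappa=1$. Its linear forms depend on $\nu$ only through the coefficients $R^{-j_r}$.

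Let $u_\nu$ grow so fast that there are $C^\infty$ functions $c_r(z)$, with $|c_r'|\le1/4$, which take these values at the points $z_\nu$. Sums of disjointly supported bump functions will do. Replace $R^{-j_r}$ by $c_r(z)$ in $L_B$. This changes $\phi_{u_\nu}$ by at most $|z-z_\nu|/2$.

By (8), $\Phi$ still vanishes at each $(x^*,z_\nu)$. On the ball in (9) it satisfies
$$\Phi\ge\max\{|z-z_\nu|,\ \phi_{u_\nu}-\tfrac32|z-z_\nu|\}\ge\phi_{u_\nu}/3.$$
So (9) remains true.

Now write $x$ for the whole vector in $\mathbb R^n$. We have
$$G(x)=\max_{b\in\mathcal A}\min_l\big(\psi_l(x)-b_l\big)$$
for one smooth map $\psi:\mathbb R^n\to\mathbb R^p$ and a compact set $\mathcal A\subset\mathbb R^p$ with $\overline{\dim}\mathcal A\le1/m$. Components absent from a given minimum are assigned a fixed, very negative $b_l$.

Apply Lemma 2.4, with $\mathcal P$ the space of constants, to obtain $w$. Put $\tilde w(x)=w(x_1-3,x_2,\dots,x_n)$. On $E'=[-1,4]\times[-1,2]^{n-1}$ define
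$$\phi=\chi\,\big(\psi+K(1,\dots,1)\big)+(1-\chi)\,\tilde w.$$
Here $0\le\chi\le1$ is smooth, with $\chi=1$ for $x_1\le2$ and $\chi=0$ for $x_1\ge3$. The constant $K>0$ is so large that $\phi\ge\tilde w$ on $E'$.

Then $\mathcal A\subset\phi(E')\subset\mathcal A+\mathbb R^p_+$. Hence the gap function of $\phi$ equals $G+K$ on $[-1,2]^n$, which contains all the balls in (9). The proofs of (4) and of Theorem 2.3 now apply, with the tolerances shifted by $K$. ■

### 3.2. Variational Inequalities

Let $g_1,\dots,g_p:E\times M\to\mathbb R^n$ and $f_l(x,y,\mu)=\langle g_l(x,\mu),y-x\rangle$. Then (PVEP) is a weak vector variational inequality. For $p=1$ it is the usual variational inequality.

**Corollary 3.2.** *Suppose that each $g_l(\cdot,\mu_0)$ extends to a $C^k$ map and that $g_l(x,\cdot)$ is Lipschitz uniformly in $x$. Then, at almost every tolerance, $S$ is $\alpha$-Hölder for all $0<\alpha<1/d$.*

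*Proof.* By Brouwer's theorem, the variational inequality for $g_1(\cdot,\mu_0)$ has a solution, so $S_0(\mu_0)\ne\emptyset$. Since $E$ is bounded, $f$ is uniformly Lipschitz in $\mu$. Theorem 2.1 applies. ■

**Remark 3.1.** Corollary 3.2 of [9] gives a Lipschitz estimate at every positive tolerance for an affine monotone operator. Here neither property is required, and the conclusion is correspondingly weaker. We do not claim that the exponent is optimal for this subclass.
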